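\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{How Parallel Can Conditional Diffusion Models Be?\\
A Nearly Sharp $\sqrt d$ Theory of Sequential Depth}
\author{Claude}
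\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical theory tells us when a conditional diffusion model learns an accurate score. It does not tell us how long generation must take once the score is known. We determine the worst-case number of sequential rounds of score evaluations up to one logarithmic factor. For mixtures of unit Gaussians centered on $\{\pm1\}^d$, a sampler that makes polynomially many evaluations per round needs $\Omega(\sqrt d/\log^{3/2}d)$ rounds, and $O(\sqrt{d/\log d})$ rounds suffice. The lower bound holds for scores that have any prescribed inverse-polynomial accuracy at every point and every noise level. It holds even if the sampler only has to achieve a small constant Wasserstein error per coordinate. The same bound applies to classifier-free guidance, to masked diffusion models, and to sampling from an approximate counting oracle. The proof encodes the cliques of a random graph with scale-invariant vertex weights, and shows that each round enlarges the largest known clique by only logarithmically many vertices.
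\end{abstract}

\section{Introduction}

A conditional diffusion model is used in two stages. Training fits a network to the score $\nabla\log p_t(x|y)$ of the noised data given a prompt $y$. Generation then calls the network repeatedly, often combining conditional and unconditional scores through classifier-free guidance \citep{ho}. \citet{fu} developed a statistical theory of the first stage. They bound the error of the learned score and deduce rates for the law of the continuous-time backward process. That process is an idealization, and a user has to pay for simulating it.

On parallel hardware, the latency of generation is governed by the number of network calls that must be made one after another. This has motivated samplers that evaluate the score at many points at once \citep{shih}. For distributions with bounded support, \citet{anari25} showed that about $\sqrt d$ rounds suffice. One could hope that much more accurate scores, much larger batches, or a more forgiving error metric would remove the polynomial dependence on the dimension. We therefore ask:
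\begin{center}
\it Once the score has been learned to high accuracy, how many sequential rounds does generation need?\\
Can parallel evaluations or guidance make this number independent of the dimension?
\end{center}
We show that the answer to the first question is $\sqrt d$ up to logarithmic factors, so the answer to the second is no. Our contributions are as follows.
\begin{itemize}
\item We prove that a sampler with $W$ evaluations per round and pointwise score error $\epsilon$ needs $\Omega(\sqrt d/\log^{3/2}(dW/\epsilon))$ rounds (Theorem~\ref{thm:score}). With fewer rounds, its output lies at distance of order $\sqrt d$ from every typical sample. The bound persists when the errors are independent noise and the sampler can also request log-densities and arbitrary bounded posterior statistics (Theorem~\ref{thm:general}).
\item We give a short, self-contained upper bound of $O(1+\sqrt{d/\log W})$ rounds in the same model (Proposition~\ref{prop:upper}). For polynomial $W$ and $1/\epsilon$, the two bounds differ by a factor $\log d$.
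\item We extend the lower bound to guided conditional generation (Proposition~\ref{prop:guidance}), and to masked diffusion models and approximate counting oracles over a binary alphabet (Proposition~\ref{prop:masked}). In the last two settings it raises the exponent $1/3$ of \citet{agr} to $1/2$.
\end{itemize}
Our lower bounds need a nonzero oracle error, although $\exp(-d^{o(1)})$ is enough for the exponent $1/2$. We do not treat oracles that return infinitely many correct digits.

\subsection{Related Work}

\paragraph{Statistical theory} \citet{oko} established nearly minimax rates for unconditional diffusion models, and \citet{fu} studied conditional models trained with classifier-free guidance. These works ask how small the score error can be made. We take a very small error for granted and study the cost that remains.

\paragraph{Total number of evaluations} Polynomially many evaluations suffice under weak assumptions \citep{chen23}, and later analyses give nearly linear dependence on $d$ \citep{benton,ccdr}. \citet{xun} proved that $\widetilde\Omega(\sqrt d)$ evaluations are necessary when the score is accurate on average under the noised law. \citet{wangzhang} showed that $\widetilde O(\sqrt d)$ evaluations suffice for Gaussian-smoothed distributions on a cube when the score is accurate enough; see also \citet{settling}. A lower bound on the total number of evaluations does not bound the number of rounds, since all the evaluations might be made together.

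\paragraph{Parallel sampling} Picard iteration gives polylogarithmic depth under suitable smoothness conditions \citep{anari23,chen24}. For arbitrary discrete distributions with an exact counting oracle, \citet{agr} proved an upper bound $\widetilde O(d^{2/3})$ and a lower bound $\widetilde\Omega(d^{1/3})$. The latter is in the tradition of \citet{kuw}. \citet{anari25} improved the upper bound to $\widetilde O(\sqrt d)$ and obtained the same bound for Gaussian denoisers. The closest lower bounds for Gaussian diffusion are those of \citet{kou}, who study parallel rounds using approximate oracles designed to give uninformative answers. \citet{chenwang} study parallelism in diffusion language models. To our knowledge, no earlier round lower bound reaches $\widetilde\Omega(\sqrt d)$ for bounded targets with pointwise accurate oracles.

\paragraph{Techniques we borrow} Poisson weights whose intensity is invariant under tilting come from the random energy model \citep{derrida,ruelle}. We also use planting \citep{aco}, randomly shifted rounding to make a computation insensitive to small perturbations \citep{sakszhou}, and the maximal-set argument familiar from spread families \citep{alwz}. Our upper bound is a variant of the speculation method of \citet{anari25}. The new ingredients are the hard distribution and the bound on the progress made in one round.

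\subsection*{Paper Organization}
Section~\ref{sec:pre} defines the oracle models. Section~\ref{sec:lower} states the lower bounds and outlines their proof. Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:apps} the applications. Complete proofs are in the appendices.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for Euclidean distance, and $\mathsf W_1$ for the corresponding Wasserstein distance. For a measure $\mu$ we write $\mu(f)=\int f\,\dd\mu$. The map $\clip$ truncates each coordinate to $[-1,1]$. Logarithms are natural, and all algorithms are measurable.

\section{Preliminaries}\label{sec:pre}

\paragraph{Diffusion process} For a distribution $\mu$ on $\{\pm1\}^d$, let $P_\mu$ be the law of $Z+\xi$, where $Z\sim\mu$ and $\xi\sim\mathsf N(0,I)$ are independent. Its density is smooth and has sub-Gaussian tails. Start the forward process $\dd X_t=-\frac12X_t\,\dd t+\dd B_t$ from $P_\mu$, and put $\alpha_t=e^{-t/2}$. Then $X_t$ has the law of $\alpha_tZ+\xi$, and its score is
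\begin{equation}\label{eq:score}
s_\mu(x,t)=-x+\alpha_tD_\mu(\alpha_tx),\qquad
D_\mu(u)=\frac{\E[Ze^{\langle u,Z\rangle}]}{\E[e^{\langle u,Z\rangle}]}.
\end{equation}
The score does not blow up at $t=0$, so early stopping is unnecessary. A measurable function $\hat s$ is \emph{$\epsilon$-accurate} if
\[
\|\hat s(x,t)-s_\mu(x,t)\|_\infty\le\epsilon\qquad\text{for every }x\in\R^d\text{ and }t\ge0 .
\]

\paragraph{Parallel samplers} We count only calls to the oracle.

\begin{definition}
A \emph{$(T,W)$-sampler} is a randomized algorithm that interacts with an oracle for $T$ rounds and then outputs $\hat X\in\R^d$. In each round it submits at most $W$ queries, which may depend on the answers from earlier rounds. Computation between rounds is unrestricted. We write $\hat P$ for the law of $\hat X$.
\end{definition}

\paragraph{Posterior queries} A \emph{tilt} is a nonzero function $f(z)=\prod_{i=1}^d\phi_i(z_i)$ on $\{\pm1\}^d$ with $\phi_i\ge0$. If the coordinates of $Z$ are corrupted independently, the likelihood of any observation is a tilt.

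\begin{definition}
Let $\mu$ have full support. A \emph{posterior query} asks for one of the numbers
\[
\mu(fg)/\mu(f)\qquad\text{or}\qquad\log\mu(f),
\]
where the sampler chooses the tilt $f$ and an arbitrary function $g:\{\pm1\}^d\to[-1,1]$. The \emph{$\epsilon$-noisy oracle} returns this number plus independent noise that is uniform on $[-\epsilon,\epsilon]$.
\end{definition}

By \eqref{eq:score}, one score evaluation amounts to $d$ posterior queries. Such queries also give Jacobians of the score, log-densities, and value functions of bounded rewards of $Z$ chosen by the sampler. They allow a different noise level in every coordinate.

\section{Lower Bounds on Parallel Rounds}\label{sec:lower}

\subsection{Main Results}
Let $d,W\ge1$ be integers and $\epsilon\in(0,1]$. All our lower bounds assume
\begin{equation}\label{eq:cond}
1\le T\le \frac{c\sqrt d}{\log^{3/2}(2dW/\epsilon)},
\end{equation}
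where $c>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:score}
Suppose \eqref{eq:cond} holds. For every $(T,W)$-sampler that queries a score, there are a distribution $\mu$ on $\{\pm1\}^d$, an $\epsilon$-accurate score $\hat s$, and a set $A\subseteq\R^d$ such that, when the sampler is run with $\hat s$,
\[
P_\mu(A)\ge1-\frac1d\qquad\text{and}\qquad
\PP\Big(\dist(\hat X,A)\le\frac{\sqrt d}{15}\Big)\le\frac1d .
\]
In particular, $\TV(\hat P,P_\mu)\ge1-2/d$ and $\mathsf W_1(\hat P,P_\mu)\ge\sqrt d/20$.
\end{theorem}

The proof is in Appendix~\ref{app:score}. We make three comments.

\paragraph{Accuracy and batch size} Both enter through a logarithm. Even with $\exp(d^{o(1)})$ evaluations per round and error $\exp(-d^{o(1)})$, the sampler needs $d^{1/2-o(1)}$ rounds.

\paragraph{Size of the error} Outputting the origin has Wasserstein error at most $\sqrt{2d}$. In the worst case, a sampler below the threshold improves on this only by a constant factor. The obstruction is therefore not caused by the stringency of total variation.

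\paragraph{Relation to \citet{xun}} An oracle that is accurate only on average can conceal information by giving wrong answers at atypical points. Ours must be accurate everywhere. This includes the off-distribution points that guided and speculative samplers visit.

Theorem~\ref{thm:score} follows from a stronger result, in which the sampler has more queries available and the errors are not adversarial.

\begin{theorem}\label{thm:general}
Suppose \eqref{eq:cond} holds. There is a random pair $(\mu,A)$, where $\mu$ has full support on $\{\pm1\}^d$ and $A\subseteq\R^d$, with the following property. Every $(T,W)$-sampler that makes posterior queries to the $\epsilon$-noisy oracle of $\mu$ satisfies
\[
\E[\mu(A^c)]+\E[P_\mu(A^c)]+\PP\Big(\dist(\hat X,A)\le\frac{\sqrt d}{15}\Big)\le\frac1d .
\]
The law of $(\mu,A)$ depends only on $d$, $W$ and $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

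\subsection{Proof Overview and the Origin of the Exponent}

This subsection is informal. Put $L\approx\log(dW/\epsilon)$, and split the coordinates into $r$ blocks of length $m$.

\paragraph{A sequential task} Each block carries exponentially many random codewords, which we regard as vertices. Vertices in different blocks are adjacent with probability $p=e^{-\Theta(L)}$. A typical sample spells out a clique on about half of the blocks. Given a clique, the oracle can supply many common neighbors of it. These are unlikely to be adjacent to one another, so this greedy method gains one vertex at a time. We must rule out queries that reveal a large clique at once.

\paragraph{Preventing optimization} A very strong tilt could concentrate the posterior on the best clique. We therefore allow each block to be filled with uniform signs instead of a codeword. A tilt that is too strong then selects this background, unless it points at a codeword that the sampler already knows.

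\paragraph{Preventing synchronization} The sampler could also tune its tilt so that many blocks reach the threshold of detectability together. We prevent this with hidden vertex weights $e^{-a}$, where $a$ is uniform on an interval of length $\lambda\asymp m$ for a typical codeword. A tilt shifts the logarithm of a weight but cannot reduce its spread. For $k$ new vertices to be detected together, their shifted log-weights must lie in a simplex of side $O(Lk^2)$. Summing over the choice of blocks bounds the probability by roughly
\[
\binom rk\frac{(CLk^2)^k}{k!\,\lambda^k}\le\Big(\frac{Ce^2rL}{\lambda}\Big)^k .
\]
This decays geometrically when $\lambda$ is a large multiple of $rL$. Thus $d\approx rm\asymp r^2L$, each round gains $O(L)$ vertices, and about $r/L\asymp\sqrt d/L^{3/2}$ rounds are needed.

\paragraph{Adaptivity} We realize the oracle noise by randomly shifted rounding. Deleting a few vertices of small posterior probability then leaves all earlier answers unchanged. The Mecke formula lets us treat those vertices as independent of the next query.

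\section{From the Lower Bound to the Optimal Depth}\label{sec:upper}

The exponent $1/2$ in the upper bound is due to \citet{anari25}. We include a version for our oracle model, so that the two bounds can be compared directly.

\begin{proposition}\label{prop:upper}
Let $d$ be sufficiently large, $W\ge d^3$ and $\epsilon\le1/(50\sqrt d)$. There is a $(T,W)$-sampler with $T=O(1+\sqrt{d/\log W})$ such that $\TV(\hat P,P_\mu)\le0.1$ for every $\mu$ on $\{\pm1\}^d$ and every $\epsilon$-accurate score.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Let $T^\star(d,W,\epsilon)$ be the least $T$ for which some $(T,W)$-sampler has this guarantee. Theorem~\ref{thm:score} and Proposition~\ref{prop:upper} give the following.

\begin{corollary}\label{cor:sharp}
Fix $C\ge3$. If $d^3\le W\le d^C$ and $d^{-C}\le\epsilon\le1/(50\sqrt d)$, then for large $d$,
\[
\frac{\sqrt d}{\log^{3/2}d}\ \lesssim\ T^\star(d,W,\epsilon)\ \lesssim\ \frac{\sqrt d}{\log^{1/2}d},
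\]
with constants that depend only on $C$.
\end{corollary}

\paragraph{The worst-case value of parallelism} Our targets belong to the class studied by \citet{wangzhang}, whose sampler uses $\widetilde O(\sqrt d)$ evaluations in total at sufficiently small inverse-polynomial score error. At that accuracy, polynomially many parallel evaluations therefore improve the worst-case depth by at most a polylogarithmic factor.

\section{Further Applications: Guided Generation and Masked Diffusion}\label{sec:apps}

\subsection{Conditional Generation with Guidance}

For $y\in[0,1]^d$, define $P_\mu(\cdot|y)$ as follows. Draw $Z\sim\mu$, flip its $i$th sign with probability $y_i$ independently over $i$, and add standard Gaussian noise. The density is smooth in $(x,y)$ and sub-Gaussian in $x$. It thus satisfies the basic regularity assumption of \citet{fu} for every H\"older index, with constants that depend on $d$.

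Let the prompt be uniform on $\{0,1\}^d$. Then the unconditional law is a known product measure. A \emph{guided} sampler receives a prompt and knows the unconditional score exactly. It may query the conditional score at any point, any time and any prompt in $[0,1]^d$.

\begin{proposition}\label{prop:guidance}
Suppose \eqref{eq:cond} holds. For every guided $(T,W)$-sampler, there are a distribution $\mu$ and a conditional score estimate, accurate to $\epsilon$ in every coordinate at every $(x,y,t)$, such that
\[
\E_y\big[\TV\big(\hat P(\cdot|y),P_\mu(\cdot|y)\big)\big]\ge1-2/d .
\]
\end{proposition}

The proof is in Appendix~\ref{app:apps}. The loss is the one used by \citet{fu}. The result covers all guidance weights, weight schedules and negative prompts.

\subsection{Masked Diffusion and Sampling via Counting}

A \emph{masked query} specifies a partial assignment $z_I$, where $I\subseteq[d]$. Its true answer consists of $\log\mu(Z_I=z_I)$ and the conditional means $\E[Z_i\mid Z_I=z_I]$ for $i\in[d]$. This includes the denoiser of a masked diffusion model, an any-order autoregressive model, and a counting oracle.

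\begin{proposition}\label{prop:masked}
Suppose \eqref{eq:cond} holds. For every $(T,W)$-sampler that makes masked queries and outputs a point of $\{\pm1\}^d$, there are a full-support $\mu$ and a deterministic oracle, with every returned number accurate to $\epsilon$, such that $\TV(\hat P,\mu)\ge1-2/d$. Moreover, every coupling of $\hat P$ and $\mu$ has expected Hamming distance at least $d/1000$.
\end{proposition}

The proof is in Appendix~\ref{app:apps}. The exponent equals the one in the upper bound of \citet{anari25}. The $\widetilde\Omega(d^{1/3})$ lower bound of \citet{agr} also holds for exact counts, whereas ours concerns counts that are accurate within a factor $e^{\pm\epsilon}$.

\section{Conclusion}

With accurate scores and polynomially many evaluations per round, the worst-case sequential depth of diffusion sampling is $\widetilde\Theta(\sqrt d)$ on the class studied here. Guidance and coarse Wasserstein accuracy do not lower the exponent, and the lower bound extends to discrete corruption. Guarantees for few-step sampling from a score must therefore use further structure of the data. We leave open the remaining factor $\log d$ in Corollary~\ref{cor:sharp} and the case $\epsilon=0$.

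\newpage
\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:main}

\subsection{The Hard Distribution and the Key Steps}

\paragraph{Parameters} Set
\[
M=\lceil4dW/\epsilon\rceil,\qquad L=\log M,\qquad N=M^6,\qquad\tau=M^{-4},\qquad p=N^{-3},
\]
\[
k_0=\lceil9L\rceil,\qquad r=\lfloor2^{-10}\sqrt{d/L}\rfloor,\qquad m=\lfloor d/r\rfloor,\qquad\lambda=m/128 .
\]
If $c$ is small enough, \eqref{eq:cond} makes $d$ and $M$ larger than any given absolute constant. It also gives
\begin{equation}\label{eq:params}
r\ge6Tk_0\ge54L,\qquad r+3\le M,\qquad rm\ge d/2,\qquad\lambda\ge4096\,rL .
\end{equation}
Split the first $rm$ coordinates into $r$ blocks of length $m$. Write $x_{[j]}$ for block $j$ of a vector $x$, and $\nu$ for the uniform law on $\{\pm1\}^m$.

\paragraph{The graph} Independently for each $j\in[r]$, the vertices of block $j$ form a Poisson process on $[\lambda,2\lambda]\times\{\pm1\}^m$ with intensity
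\[
\lambda^{-1}e^a\,\dd a\,\nu(\dd b).
\]
A vertex $v$ has a block $j(v)$, a level $a_v$ and a codeword $b_v$. Join vertices in different blocks independently with probability $p$, and call the resulting finite labeled graph $G$. Put $\omega(v,v')=1/p$ if $v$ and $v'$ are adjacent, and $\omega(v,v')=0$ otherwise. The empty set counts as a clique. Every clique has at most $r$ vertices.

\paragraph{The distribution} Given a tilt $f$, let $f_j$ be the product of its factors in block $j$, rescaled so that $\nu(f_j)=1$. For a clique $K$ define
\[
w_f(K)=p^{-\binom{|K|}2}\prod_{v\in K}e^{-a_v}f_{j(v)}(b_v),\qquad
Z_f(G)=\sum_{K}w_f(K),\qquad\rho_f^G(K)=\frac{w_f(K)}{Z_f(G)} .
\]
The empty clique gives $Z_f(G)\ge1$. Inside $\rho_f^G(\cdot)$, the symbol $K'$ denotes a random clique with this law.

Let $\nu_K$ be the law on $\{\pm1\}^d$ that writes $b_v$ in block $j(v)$ for each $v\in K$ and fills all other coordinates with independent uniform signs. The target is
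\[
\mu=\mu_G=\sum_K\rho_1^G(K)\,\nu_K ,
\]
where $1$ is the constant tilt. It has full support. Let $\bar f$ be the mean of $f$ under the uniform law. Then $\nu_K(f)=\bar f\prod_{v\in K}f_{j(v)}(b_v)$, and hence
\begin{equation}\label{eq:answers}
\mu_G(f)=\bar f\,\frac{Z_f(G)}{Z_1(G)},\qquad
\frac{\mu_G(fg)}{\mu_G(f)}=\sum_{K:\,w_f(K)>0}\rho_f^G(K)\frac{\nu_K(fg)}{\nu_K(f)} .
\end{equation}
Deleting a set $S$ of vertices acts by conditioning:
\begin{equation}\label{eq:delete}
\frac{Z_f(G-S)}{Z_f(G)}=\rho_f^G(K'\cap S=\emptyset),\qquad
\rho_f^{G-S}=\rho_f^G(\,\cdot\mid K'\cap S=\emptyset).
\end{equation}
Finally, let $A$ be the closed set of $x\in\R^d$ for which there is a clique $K$ with $|K|\ge r/3$ and
\[
\langle\clip(x_{[j(v)]}),b_v\rangle\ge m/2\qquad\text{for all }v\in K.
\]

\paragraph{The run} We may assume that each round has exactly $W$ queries. We add to each round one query with the tilt $1$, whose answer is ignored. There are then at most $M$ queries in total.

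Give each query slot its own independent uniform variable $\theta\in[0,1)$. If the true value of the query is $q$, answer
\[
2\epsilon\Big(\Big\lfloor\frac q{2\epsilon}+\theta\Big\rfloor-\theta+\frac12\Big).
\]
Given $G$ and the past, the fractional part of $q/(2\epsilon)+\theta$ is uniform. So the error is uniform on $[-\epsilon,\epsilon]$, and this is the $\epsilon$-noisy oracle.

The \emph{seed} consists of all the variables $\theta$ and the sampler's coins. It is independent of $G$. For a fixed seed, the run is a deterministic function of the graph, and we always compare runs on different graphs using the same seed. Let $\cF_\ell(G)$ be the list of tilts used in rounds $1,\dots,\ell$, and let $\hat X(G)$ be the output. The \emph{exposed} vertices are
\[
R_\ell=\{v:\rho_f^G(v\in K')\ge\tau\text{ for some }f\in\cF_\ell(G)\},\qquad R_0=\emptyset .
\]
Each tilt exposes at most $r/\tau$ vertices, so $|R_T|\le N$.

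For the analysis only, draw $M^5$ cliques from $\rho_f^G$ for each query, where $f$ is its tilt. These \emph{replicas} are independent given $G$ and the seed. There are at most $N$ of them. Number them $K_1,K_2,\dots$ in order of rounds, and let $f^{(n)}(G)$ be the tilt of $K_n$.

The proof has three steps.
\begin{description}
\item[Step 1] (\textbf{Delete unexposed vertices}). The run does not depend on a small set of vertices with small posterior probability.
\item[Step 2] (\textbf{Bound the progress of a round}). The exposed cliques are covered by few sets, and their largest size after $\ell$ rounds is at most $\ell k_0$.
\item[Step 3] (\textbf{Compare with the target}). A typical sample encodes a large clique, whereas the output can only be correlated with exposed vertices.
\end{description}

\subsection{Statements in Steps 1--3 and Proof of Theorem~\ref{thm:general}}

\begin{lemma}[Stability]\label{lem:stable}
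There is an event $\cE_1$, determined by $G$ and the seed, with $\PP(\cE_1^c)\le2/M$ and the following property. Suppose that $\cE_1$ holds, $0\le\ell\le T$, and
\[
\rho_f^G(K'\cap S\ne\emptyset)\le2r\tau\qquad\text{for all }f\in\cF_\ell(G).
\]
Then the runs on $G$ and $G-S$ have the same answers in rounds $1,\dots,\ell$. In particular, they have the same queries through round $\ell+1$ if $\ell<T$, and the same output if $\ell=T$.
\end{lemma}

\begin{lemma}[Covering the exposed cliques]\label{lem:cover}
Let $\cE_2$ be the event that, for every $1\le\ell\le T$, every clique contained in $R_\ell$ is contained in a single replica from rounds $1,\dots,\ell$. Then $\PP(\cE_1\setminus\cE_2)\le M^{-2}$.
\end{lemma}

The next lemma is the central estimate. It says that a tilt chosen without knowledge of $S$ is unlikely to make all of $S$ detectable.

\begin{lemma}[No large avalanches]\label{lem:avalanche}
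Fix $1\le k\le r$. To each labeled graph $H$ assign a tilt $f(H)$ and a family $\cC(H)$ of at most $N^{2k}$ cliques of $H$. Call $(S,K)$ an \emph{avalanche} if $K$ is a clique of $G$, $S\subseteq K$, $|S|=k$, and some $C\in\cC(G-S)$ with $C\sub-seteq K$ satisfies
\[
\rho^G_{f(G-S)}(K'\cap K=C\cup S)\ge N^{-5k}.
\]
Then
\[
\E\sum_{(S,K)\text{ avalanche}}\rho^G_{f(G-S)}(K)\le(r+2)e^{-k}.
\]
\end{lemma}

\begin{proposition}[Progress]\label{prop:progress}
The probability that $\cE_1$ holds and $R_T$ contains a clique of size greater than $Tk_0$ is at most $2M^{-2}$.
\end{proposition}

\begin{lemma}[Typical samples]\label{lem:typical}
$\E[\mu(A^c)]+\E[P_\mu(A^c)]\le11M^{-2}$.
\end{lemma}

We also use the multivariate Mecke formula \citep[Chapter 4]{last}. For $J\subseteq[r]$, let $G_J$ be the collection of vertex sets that have exactly one vertex in each block of $J$ and no other vertices. For a nonnegative measurable $\Psi$,
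\begin{equation}\label{eq:mecke}
\E\sum_{S\in G_J}\Psi(G,S)=\int\E\big[\Psi(H+S,S)\big]\prod_{j\in J}\lambda^{-1}e^{a_j}\,\dd a_j\,\nu(\dd b_j).
\end{equation}
Here $H$ has the law of $G$. The graph $H+S$ is obtained by adding, for each $j\in J$, a vertex $v_j$ with label $(a_j,b_j)$ and with fresh independent edges. To verify \eqref{eq:mecke}, condition on the numbers of vertices and use exchangeability, together with the identity $n\PP(\Pi=n)=\E[\Pi]\,\PP(\Pi=n-1)$ for a Poisson variable $\Pi$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call a vertex $v$ \emph{visible} from $x$ if $\langle\clip(x_{[j(v)]}),b_v\rangle\ge m/4$. By Hoeffding's inequality, a uniform codeword is visible from a fixed $x$ with probability at most $e^{-m/32}$.

On $\cE_1$, every $v\notin R_T$ satisfies $\hat X(G-v)=\hat X(G)$ by Lemma~\ref{lem:stable}. Each block has total intensity at most $e^{2\lambda}$, so \eqref{eq:mecke} gives
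\begin{align*}
\PP\big(\cE_1,\ \text{some }v\notin R_T\text{ is visible from }\hat X\big)
&\le\E\sum_v\mathbf 1\{v\text{ is visible from }\hat X(G-v)\}\\
&\le re^{2\lambda-m/32}=re^{-2\lambda}\le M^{-2}.
\end{align*}
Combine this with Lemma~\ref{lem:stable} and Proposition~\ref{prop:progress}. With probability at least $1-2/M-3M^{-2}$, every clique of vertices visible from $\hat X$ has size at most $Tk_0\le r/6$.

Now suppose that $\|\hat X-x\|\le\sqrt d/15$ for some $x\in A$, and let $K$ be a clique that witnesses $x\in A$. Since $\|\hat X-x\|^2<rm/100$, fewer than $0.16r$ blocks have $\|\hat X_{[j]}-x_{[j]}\|^2>m/16$. In every other block, replacing $x$ by $\hat X$ changes $\langle\clip(x_{[j]}),b_v\rangle$ by at most $m/4$. Hence more than $r/3-0.16r>r/6$ vertices of $K$ are visible from $\hat X$.

It follows that $\PP(\dist(\hat X,A)\le\sqrt d/15)\le2/M+3M^{-2}$. By Lemma~\ref{lem:typical}, the sum in the theorem is at most $2/M+14M^{-2}\le1/d$.
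\end{proof}

\subsection{Proof in Step 1}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\cE_1$ be the event that, for every query in the run on $G$, the fractional part of $q/(2\epsilon)+\theta$ lies in $(M^{-2},1-M^{-2})$. A union bound gives $\PP(\cE_1^c)\le2/M$. On $\cE_1$, changing a true value by less than $2\epsilon M^{-2}$ does not change its answer.

We use induction on the rounds $1,\dots,\ell$. If all earlier answers agree, the two runs make the same queries in the current round. Put $\eta=2r\tau\le1/2$. By \eqref{eq:answers} and \eqref{eq:delete}, deleting $S$ changes a value $\mu(fg)/\mu(f)$ by at most $2\eta$. The deletion decreases each of $\log Z_f$ and $\log Z_1$ by an amount in $[0,2\eta]$, because both $f$ and $1$ belong to $\cF_\ell(G)$. So it also changes $\log\mu(f)$ by at most $2\eta$. Since $2\eta=4rM^{-4}<2\epsilon M^{-2}$, the answers in the current round agree.
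\end{proof}

\subsection{Proofs in Step 2}

We first turn \eqref{eq:mecke} into a planting identity. Fix $J\subseteq[r]$ and a rule $H\mapsto f=f(H)$. Consider the following experiment.
\begin{enumerate}
\item Draw $H$ with the law of $G$, and then draw $K^\circ\sim\rho_f^H$. Discard the outcome unless $K^\circ$ \emph{avoids} $J$, that is, has no vertex in a block of $J$.
\item Add vertices $S=\{v_j:j\in J\}$ with independent labels. The level $a_j$ is uniform on $[\lambda,2\lambda]$, and the codeword $b_j$ has law $f_j\nu$.
\item Insert all edges within $S$ and all edges between $S$ and $K^\circ$. Insert each other possible edge at $S$ independently with probability $p$.
\end{enumerate}
Let $\PP^*$ be the resulting measure on outcomes that were not discarded. Its total mass is at most one. Write $\E^*$ for the integral with respect to it.

\begin{lemma}[Planting]\label{lem:plant}
For every nonnegative measurable $\Phi$,
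\[
\E\sum_{S\in G_J}\ \sum_{\text{cliques }K\supseteq S}\rho^G_{f(G-S)}(K)\,\Phi(G,S,K)
=\E^*\big[\Gamma\,\Phi(H+S,S,K^\circ\cup S)\big],
\]
where $\Gamma=Z_f(H)/Z_f(H+S)\le1$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:mecke} and write $K=K^\circ\cup S$, where $K^\circ$ is a clique of $H$ that avoids $J$. With the convention that non-cliques have probability zero,
\[
\rho_f^{H+S}(K)=\Gamma\,\rho_f^H(K^\circ)\prod_{j\in J}e^{-a_j}f_j(b_j)
\prod_{\{v,v'\}\subseteq S}\omega(v,v')\prod_{v\in S,\,v'\in K^\circ}\omega(v,v').
\]
The factor $e^{-a_j}f_j(b_j)$ turns the intensity of the label of $v_j$ into the law in item~2. Each factor $\omega$ is the density of a forced edge with respect to a Bernoulli$(p)$ edge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Consider two conditions.
\begin{enumerate}
\item[(a)] For each query, with tilt $f$, every vertex with $\rho_f^G(v\in K')\ge\tau$ occurs in a replica of that query.
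\item[(b)] Put $O_n=\bigcup_{i<n}K_i$. For each $n$, there is no edge between $K_n\setminus O_n$ and $O_n\setminus K_n$.
\end{enumerate}
Together they imply $\cE_2$. Indeed, by (a), every vertex of a nonempty clique $C\subseteq R_\ell$ occurs in a replica from the first $\ell$ rounds. Choose $v\in C$ whose first occurrence is latest, say in $K_n$. Then $C\subseteq O_n\cup K_n$. Since $v\in K_n\setminus O_n$ is adjacent to the rest of $C$, condition (b) gives $C\subseteq K_n$.

Condition (a) fails with probability at most $N(1-\tau)^{M^5}\le Ne^{-M}$.

Suppose that $\cE_1$ and (a) hold, and that a vertex $v\in K_n\setminus O_n$ has a neighbor in $O_n\setminus K_n$. Let $K_n$ belong to round $\ell$. By (a), $v\notin R_{\ell-1}$. Lemma~\ref{lem:stable} then gives $f^{(i)}(G)=f^{(i)}(G-v)$ for all $i\le n$. Moreover, \eqref{eq:delete} gives $\rho_f^G(K_i)\le\rho_f^{G-v}(K_i)$ whenever $v\notin K_i$. For fixed $n$, the probability of this situation is therefore at most
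\[
\E\sum_v\sum_{K\ni v}\rho^G_{f^{(n)}(G-v)}(K)\,\Phi(G,\{v\},K).
\]
Here $\Phi$ is the probability that $v$ has a neighbor in $(\bigcup_{i<n}\tilde K_i)\setminus K$, where the cliques $\tilde K_i\sim\rho^{G-v}_{f^{(i)}(G-v)}$ are independent.

Apply Lemma~\ref{lem:plant} with $J=\{j\}$, conditionally on the seed. In the planted experiment, the cliques $\tilde K_i$ are drawn using $H$ alone and contain at most $Nr$ vertices in total. Given $H$, $K^\circ$ and these cliques, each vertex outside $K^\circ$ is adjacent to $v$ with probability at most $p$. So the last display is at most $r\cdot Nrp$. Summing over $n$,
\[
\PP(\cE_1\setminus\cE_2)\le Ne^{-M}+N^2r^2p\le M^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avalanche}]
Fix $J$ with $|J|=k$, and put $\delta=N^{-4k}$. By Lemma~\ref{lem:plant}, the contribution of the sets $S\in G_J$ equals
\begin{equation}\label{eq:contribution}
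\E^*\big[\Gamma\,\mathbf 1\{(S,K^\circ\cup S)\text{ is an avalanche}\}\big].
\end{equation}

\emph{Two estimates on the unplanted edges.} For $C\in\cC(H)$ and $j\in J$, define
\[
Y^C=\sum_{B:\,B\cap K^\circ=C}\rho_f^H(B)\prod_{v\in S,\,v'\in B\setminus C}\omega(v,v'),\qquad
Y_j^C=\sum_{B\supseteq C}\rho_f^H(B)\prod_{v'\in B\setminus C}\omega(v_j,v').
\]
Both sums run over the cliques $B$ of $H$ that avoid $J$.

Given $H$ and $K^\circ$, none of the edges in $Y^C$ is forced. The corresponding factors $\omega$ are independent with mean one, so the conditional mean of $Y^C$ is at most one. Markov's inequality gives
\begin{equation}\label{eq:upperY}
\PP^*(Y^C>1/\delta\mid H)\le\delta .
\end{equation}
Here and below, conditioning on $H$ means running the experiment with $H$ fixed.

Next consider the edges between $v_j$ and the vertices of $H$ outside $C$. On the event $\{K^\circ=B\}$, with $B\supseteq C$, their law has density $\prod_{v'\in B\setminus C}\omega(v_j,v')$ with respect to independent Bernoulli$(p)$ edges. Summing over $B$ shows that their sub-probability law on $\{C\subseteq K^\circ\}$ has density $Y_j^C$. Integrating this density over the set where it is less than $\delta$,
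\begin{equation}\label{eq:lowerY}
\PP^*(C\subseteq K^\circ,\ Y_j^C<\delta\mid H)\le\delta .
\end{equation}
The union of the events in \eqref{eq:upperY} and \eqref{eq:lowerY}, over all $C$ and $j$, has mass at most $(k+1)N^{2k}\delta$. From now on we work outside this union.

\emph{Constraints on the weights.} Suppose that $C$ witnesses an avalanche for $K=K^\circ\cup S$, so that $C\subseteq K^\circ$. Put
\[
x_j=-a_j+\log f_j(b_j)+|C|\log(1/p),\qquad j\in J.
\]
The cliques $K'$ with $K'\cap K=C\cup S$ have the form $B\cup S$ with $B\cap K^\circ=C$. Hence
\[
N^{-5k}\le\rho_f^{H+S}(K'\cap K=C\cup S)=\Gamma\,e^{\sum_jx_j}\,p^{-\binom k2}\,Y^C .
\]
Since $\Gamma\le1$ and $Y^C\le N^{4k}$, we obtain
\begin{equation}\label{eq:sum}
\sum_{j\in J}x_j\ge-\Big(9k+3\binom k2\Big)\log N .
\end{equation}
The cliques $B\cup\{v_j\}$ with $B\supseteq C$ show that
\[
\Gamma^{-1}=Z_f(H+S)/Z_f(H)\ge e^{x_j}Y_j^C\ge e^{x_j}\delta .
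\]
So if some $x_j$ exceeds $2\log(1/\delta)=8k\log N$, then $\Gamma\le\delta$. Such outcomes contribute at most $\delta$ to \eqref{eq:contribution}.

\emph{The volume bound.} For the remaining outcomes, put $y_j=8k\log N-x_j$. By \eqref{eq:sum},
\[
y_j\ge0\quad\text{for all }j\in J,\qquad\sum_{j\in J}y_j\le17k^2\log N .
\]
This simplex has volume $(17k^2\log N)^k/k!\le(17ek\log N)^k$. The vector $y$ depends on $C$ only through $|C|\in\{0,\dots,r\}$. For each fixed value of $|C|$, and given $H$, $K^\circ$ and the codewords, $y$ is uniform on a cube of side $\lambda$. So the remaining outcomes have mass at most $(r+1)(17ek\log N/\lambda)^k$.

Finally, sum over $J$, using $\binom rk\le\min\{r^k,(er/k)^k\}$ and $\log N=6L$. The total is at most
\[
r^k(k+2)N^{-2k}+(r+1)\Big(\frac{102e^2rL}{\lambda}\Big)^k\le(r+2)e^{-k},
\]
by \eqref{eq:params} and the inequality $102e^3<4096$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:progress}]
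Let $\cP_\ell$ be the event that
\begin{itemize}
\item every clique contained in $R_\ell$ has size at most $\ell k_0$, and
\item for each $k\ge1$, at most $N^{2k}$ of these cliques have size at least $\ell k_0-k$.
\end{itemize}
This event is determined by $G$ and the seed, and $\cP_0$ always holds. We will show that each replica $K=K_n$ in round $\ell$ satisfies
\begin{equation}\label{eq:onestep}
\PP\big(\cE_1,\ \cP_{\ell-1},\ |K\cap R_T|>\ell k_0\big)\le M^{-8}.
\end{equation}

This suffices. Suppose that $\cE_1\cap\cE_2$ holds and that none of the at most $N$ events in \eqref{eq:onestep} occurs. If $\cP_0,\dots,\cP_{\ell-1}$ hold, then every replica from the first $\ell$ rounds meets $R_T$ in at most $\ell k_0$ vertices. By $\cE_2$, every clique in $R_\ell$ is a subset of one of these intersections. A clique of size at least $\ell k_0-k$ omits at most $k$ vertices of that intersection, so there are at most $N(r+1)^k\le N^{2k}$ such cliques. Thus $\cP_\ell$ holds, and by induction so does $\cP_T$. The excluded part of $\cE_1$ has probability at most $M^{-2}+NM^{-8}=2M^{-2}$.

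To prove \eqref{eq:onestep}, put $h=(\ell-1)k_0$ and $\rho=\rho^G_{f^{(n)}(G)}$. Assume that the event in \eqref{eq:onestep} occurs. We extract an avalanche from $K$, apart from one exceptional event.

\emph{Separate the old vertices from the deletable ones.} Start with $F=\emptyset$. As long as possible, add to $F$ a vertex $v\in K\setminus F$ such that
\[
\rho_{f}^G(v\in K',\ K'\cap F=\emptyset)<2\tau\qquad\text{for all }f\in\cF_{\ell-1}(G).
\]
When this procedure stops, put $C=K\setminus F$. Then
\begin{align}
&\rho_f^G(K'\cap F\ne\emptyset)\le2r\tau\quad\text{for all }f\in\cF_{\ell-1}(G),\label{eq:Fsmall}\\
&\text{each }v\in C\text{ has }\rho_f^G(v\in K',\ K'\cap F=\emptyset)\ge2\tau\text{ for some }f\in\cF_{\ell-1}(G).\label{eq:Cold}
\end{align}
In particular $C\subseteq R_{\ell-1}$, so $|C|\le h$. Put $S_1=F\cap R_T$ and $k_1=|S_1|$. Since $|C|+k_1=|K\cap R_T|>h+k_0$, we have
\[
k_1>k_0\qquad\text{and}\qquad|C|\ge h-k_1 .
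\]

\emph{The set $C\cup S_1$ is unlikely to have tiny probability.} Fix $G$ and a seed for which $\cP_{\ell-1}$ holds, and fix an integer $i>k_0$. Consider all unions of a clique in $R_{\ell-1}$ of size at least $h-i$ and an $i$-element subset of $R_T$. There are at most $N^{3i}$ of them. The probability that $K\sim\rho$ contains such a union $U$ with $\rho(K'\supseteq U)<N^{-4i}$ is at most $N^{-i}$. So, outside an event of probability at most $\sum_{i>k_0}N^{-i}$,
\[
\rho(K'\supseteq C\cup S_1)\ge N^{-4k_1}.
\]

\emph{Pass to a maximal set.} Choose $S$ maximal under inclusion subject to
\[
S_1\subseteq S\subseteq F,\qquad\rho(K'\supseteq C\cup S)\ge N^{-4|S|},
\]
and put $k=|S|\ge k_1$. Every vertex $v$ of $K\setminus(C\cup S)=F\setminus S$ has $\rho(K'\supseteq C\cup S\cup\{v\})<N^{-4k-4}$. Therefore
\begin{equation}\label{eq:exact}
\rho(K'\cap K=C\cup S)\ge N^{-4k}-rN^{-4k-4}\ge N^{-5k}.
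\end{equation}

\emph{The tilt and the candidates for $C$ do not depend on $S$.} By \eqref{eq:Fsmall} and Lemma~\ref{lem:stable}, we have $\cF_\ell(G-S)=\cF_\ell(G)$. In particular, $f^{(n)}(G-S)=f^{(n)}(G)$.

For any labeled graph $H$, define
\[
R'(H)=\{v:\rho_f^H(v\in K')\ge2\tau\text{ for some }f\in\cF_{\ell-1}(H)\}.
\]
Let $\cC_k(H)$ be the family of cliques in $R'(H)$ of size at least $h-k$, provided that there are at most $N^{2k}$ of them. Otherwise let $\cC_k(H)$ be empty.

Since $S\subseteq F$, \eqref{eq:Cold} and \eqref{eq:delete} give $C\subseteq R'(G-S)$. By \eqref{eq:Fsmall} and \eqref{eq:delete}, each $v\in R'(G-S)$ has $\rho_f^G(v\in K')\ge2\tau(1-2r\tau)\ge\tau$ for some $f\in\cF_{\ell-1}(G)$. Hence $R'(G-S)\subseteq R_{\ell-1}$. By $\cP_{\ell-1}$, the proviso in the definition of $\cC_k(G-S)$ is satisfied. Since $|C|\ge h-k$, it follows that $C\in\cC_k(G-S)$.

Together with \eqref{eq:exact}, this shows that $(S,K)$ is an avalanche for the assignments $H\mapsto f^{(n)}(H)$ and $H\mapsto\cC_k(H)$, and that $\rho(K)=\rho^G_{f^{(n)}(G-S)}(K)$. Apply Lemma~\ref{lem:avalanche} for each $k$, conditionally on the seed. The probability in \eqref{eq:onestep} is at most
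\[
\sum_{k>k_0}\big(N^{-k}+(r+2)e^{-k}\big)\le(r+3)e^{-k_0}\le M^{-8}.\qedhere
\]
\end{proof}

\subsection{Proof in Step 3}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
In each block, the moment formulas for a Poisson process give
\[
\E\sum_ve^{-a_v}=1,\qquad\E\sum_{v\ne v'}e^{-a_v-a_{v'}}=1,\qquad\E\sum_ve^{-2a_v}\le e^{-\lambda}.
\]
Since $\E\,\omega=1$, the cliques on any given set of blocks have expected total weight one under the tilt $1$. Thus $\E Z_1=2^r$. By Hoeffding's inequality,
\[
\E\sum_{|K|<r/3}w_1(K)=\sum_{k<r/3}\binom rk\le2^re^{-r/18}\le2^rM^{-3}.
\]
For the second moment, two vertex sets with $s$ common vertices have expected edge factor $p^{-\binom s2}$. A block with a common vertex contributes at most $e^{-\lambda}$. Every other block contributes $4$, since each of the two sets may or may not use it. Using $p^{-r/2}=e^{9rL}\le e^{\lambda/2}$,
\[
\E Z_1^2\le\sum_{s=0}^r\binom rs4^{r-s}e^{-\lambda s}p^{-\binom s2}\le4^r(1+e^{-\lambda/2})^r\le4^r(1+M^{-2}).
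\]
Chebyshev's inequality gives $\PP(Z_1<2^{r-1})\le4M^{-2}$. Therefore
\[
\E\,\rho_1^G(|K'|<r/3)\le4M^{-2}+2M^{-3}\le5M^{-2}.
\]

If $|K|\ge r/3$, then $\nu_K(A)=1$. This proves $\E[\mu(A^c)]\le5M^{-2}$.

For a standard normal variable $\zeta$, direct integration gives $\E\clip(1+\zeta)=0.609\ldots>0.6$. After Gaussian noise is added, each vertex of $K$ therefore violates the inequality in the definition of $A$ with probability at most $e^{-m/200}$, by Hoeffding's inequality. Hence $\E[P_\mu(A^c)]\le5M^{-2}+re^{-m/200}\le6M^{-2}$.
\end{proof}

\section{Proofs of the Remaining Results}

In Appendices~\ref{app:score} and~\ref{app:apps} we apply Theorem~\ref{thm:general} with width $(d+1)W$ and accuracy $\epsilon/2$. This only changes the constant $c$ in \eqref{eq:cond}.

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

Let $[u]$ be the coordinatewise rounding of $u$ to the lattice $(\epsilon/d)\mathbb Z^d$. Attach to each lattice point $q$ an independent vector $\zeta_q$ that is uniform on $[-\epsilon/2,\epsilon/2]^d$. Define
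\[
\hat D(u)=D_\mu([u])+\zeta_{[u]},\qquad\hat s(x,t)=-x+\alpha_t\hat D(\alpha_tx).
\]
The entries of the Jacobian of $D_\mu$ are covariances of signs, so they lie in $[-1,1]$. Hence $\|D_\mu([u])-D_\mu(u)\|_\infty\le\epsilon/2$. It follows that $\|\hat D(u)-D_\mu(u)\|_\infty\le\epsilon$ for all $u$, and that $\hat s$ is $\epsilon$-accurate for every realization of $\zeta$.

A sampler with access to $\hat s$ can be simulated exactly with the $(\epsilon/2)$-noisy oracle. When a lattice point is first needed, make $d$ posterior queries and store their answers. So the bound of Theorem~\ref{thm:general} holds on average over $(\mu,A,\zeta)$. For some realization,
\[
P_\mu(A^c)+\PP\big(\dist(\hat X,A)\le\sqrt d/15\big)\le1/d .
\]
This gives the two displayed bounds of the theorem and the total variation bound. Under any coupling of $\hat P$ and $P_\mu$, the two samples are more than $\sqrt d/15$ apart with probability at least $1-2/d$. Thus $\mathsf W_1(\hat P,P_\mu)\ge\sqrt d/20$.\qed

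\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Write $D=D_\mu$ and $\hat D(u)=\clip(u+\hat s(u,0))$. Then $\|\hat D(u)-D(u)\|_\infty\le\epsilon$. Set
\[
n=2000d,\qquad h=1/n,\qquad\kappa=\tfrac1{10}\log W\ge1,\qquad
T_0=\lceil100\sqrt{d/\kappa}\rceil,\qquad Q=\lceil(25T_0e^\kappa)^2\rceil .
\]

\paragraph{A fine Euler chain} Let $U_s=sZ+B_s$ for $s\in[0,1]$, where $B$ is a Brownian motion independent of $Z\sim\mu$. Then $U_1\sim P_\mu$. By Bayes' rule, $D(U_s)$ is the conditional mean of $Z$ given the path up to time $s$, so it is a bounded martingale. By L\'evy's characterization, $U_s-\int_0^sD(U_t)\,\dd t$ is a Brownian motion in the filtration of $U$.

Compare $(U_{ih})_{0\le i\le n}$ with the chain
\[
u_0=0,\qquad u_{i+1}=u_i+h\hat D(u_i)+\sqrt h\,\xi_i,
\]
where the $\xi_i$ are independent standard Gaussian vectors. Both drifts are bounded. By Girsanov's theorem and orthogonality of martingale increments, the relative entropy of the first path law with respect to the second is at most
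\[
\frac12\sum_{i<n}\int_{ih}^{(i+1)h}\E\|D(U_s)-\hat D(U_{ih})\|^2\,\dd s\le\frac d2(h+\epsilon^2).
\]
By Pinsker's inequality, the two path laws are within $0.015$ in total variation.

\paragraph{Stages} Divide a path $(u_i)$ into consecutive stages. A stage that starts at index $i$ ends at the first $i'>i$ for which
\[
h\sum_{l=i}^{i'-1}\|\delta_l\|^2\ge\kappa,\qquad\text{where }\delta_l=\hat D(u_l)-\hat D(u_i),
\]
or at $n$ if there is no such index. The endpoints are stopping times.

Apply this rule to $u_i=U_{ih}$, and let $\mathsf K$ be the number of stages. For stage $k$, from $i$ to $i'$, put $\Delta_k=h(i'-i)$ and $V_k=\max_{i\le l\le i'}\|D(u_l)-D(u_i)\|$. Every stage except possibly the last satisfies $\sqrt\kappa\le\sqrt{\Delta_k}\,(V_k+2\epsilon\sqrt d)$. Since $2\epsilon\sqrt d\le\sqrt\kappa/2$, this gives $\sqrt\kappa/2\le\sqrt{\Delta_k}\,V_k$.

We have $\sum_k\Delta_k=1$. Doob's inequality and orthogonality give $\E\sum_kV_k^2\le4d$. By the Cauchy--Schwarz inequality, $\E[\mathsf K-1]\le4\sqrt{d/\kappa}$, and so $\PP(\mathsf K>T_0)\le0.04$.

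Consider the ideal procedure that samples $T_0$ stages of the Euler chain, outputs $u_n$ if it has been reached, and outputs zero otherwise. By the two bounds above, its output is within $0.055$ of $P_\mu$ in total variation.

\paragraph{One round per stage} Suppose that $u_i$ and $\hat D(u_i)$ are known. Generate $Q$ independent proposal paths from $u_i$ with the constant drift $\hat D(u_i)$, and query all their grid points in one round. For each proposal, compute its stage endpoint $i'$ and the likelihood ratio of the stopped Euler path,
\[
\Lambda=\exp\Big(\sum_{l=i}^{i'-1}\big(\sqrt h\,\langle\delta_l,\xi_l\rangle-\tfrac h2\|\delta_l\|^2\big)\Big),
\]
where the $\xi_l$ are the Gaussian vectors of the proposal. Select one stopped proposal with probability proportional to $\Lambda$.

Since $h\|\delta_l\|^2\le4hd\le\kappa$, we have $h\sum_{l=i}^{i'-1}\|\delta_l\|^2\le2\kappa$. Hence $\E\Lambda=1$ and $\E\Lambda^2\le e^{2\kappa}$. Let $\bar\Lambda$ be the average of the $Q$ ratios. For a set $E$ of stopped paths, the exact probability is $\E[Q^{-1}\sum\Lambda\mathbf 1_E]$, and the selection probability is $\E[\sum\Lambda\mathbf 1_E/\sum\Lambda]$. They differ by at most $\E|\bar\Lambda-1|\le e^\kappa/\sqrt Q$. Over $T_0$ stages, these errors add up to at most $0.04$.

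The total error is below $0.1$. The sampler uses $T_0+1$ rounds, including an initial query at zero. Each round has at most $Qn=O(d^2W^{1/5})=O(W^{13/15})$ queries, which is at most $W$ for large $d$.\qed

\subsection{Proofs for Section~\ref{sec:apps}}\label{app:apps}

\begin{proof}[Proof of Proposition~\ref{prop:guidance}]
Fix $(x,y,t)$ and put $u=\alpha_tx$. As a function of the unflipped vector $z$, the likelihood is proportional to
\[
\prod_i\big((1-y_i)e^{u_iz_i}+y_ie^{-u_iz_i}\big).
\]
On the hypercube this is proportional to $e^{\langle u',z\rangle}$, for a vector $u'$ that can be computed from $(u,y)$. Given $Z$ and the observation, the mean of the $i$th flipped sign is a known function of $Z_i$ with values in $[-1,1]$. It is thus affine in $Z_i$, with slope at most one in absolute value. So coordinate $i$ of the conditional score is a known affine function of $D_\mu(u')_i$ with such a slope. Substituting the function $\hat D$ from Appendix~\ref{app:score} gives an estimate that is accurate to $\epsilon$ everywhere.

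Now define a sampler with posterior queries. It draws $y$ uniformly from $\{0,1\}^d$, simulates the guided sampler, and outputs $\Sigma_y\hat X$, where $\Sigma_y=\operatorname{diag}((-1)^{y_i})$. The unconditional score does not depend on $\mu$, so it requires no queries. By Theorem~\ref{thm:general}, some realization of $(\mu,A,\zeta)$ has $P_\mu(A)\ge1-1/d$ and $\PP(\Sigma_y\hat X\in A)\le1/d$. Since $\Sigma_y$ maps $P_\mu(\cdot|y)$ to $P_\mu$,
\[
\TV\big(\hat P(\cdot|y),P_\mu(\cdot|y)\big)\ge P_\mu(A)-\PP(\Sigma_y\hat X\in A\mid y).
\]
Averaging over $y$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:masked}]
The indicator of a partial assignment is a tilt, so a masked query consists of $d+1$ posterior queries. Attach an independent noise vector, uniform on $[-\epsilon/2,\epsilon/2]^{d+1}$, to each of the finitely many partial assignments. As in Appendix~\ref{app:score}, this random oracle can be simulated by storing answers.

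By Theorem~\ref{thm:general}, some realization has $\mu(A)\ge1-1/d$ and $\PP(\dist(\hat X,A)\le\sqrt d/15)\le1/d$. This gives the total variation bound. On the hypercube, squared Euclidean distance is four times Hamming distance. So every coupling has expected Hamming distance at least $(1-2/d)\,d/900\ge d/1000$.
\end{proof}

\end{document}
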